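\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}

\begin{document}
\small

\title{\bf Moment comparisons for gauges and extremal log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
For an isotropic log-concave random vector $X$ in $\R^n$, $n\gr2$, a standard Gaussian vector $G$, a gauge $\phi$ and $q\gr1$, we give a short proof of
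$$ \frac{c}{\sqrt{\ln(en)+q}}\,\|\phi(G)\|_q\ls\|\phi(X)\|_q\ls C\sqrt{\ln(en)+q}\,\|\phi(G)\|_q. $$
This contains the moment comparison theorem of Hmadi and Liakopoulos, as well as the first moment comparison on which their proof depends.
In each direction we maximize an explicit functional over a compact class of log-concave measures and apply the second derivative test at a maximizer.
The argument uses no stochastic calculus, no matrix concentration and no bound for the Poincar\'e constant of $X$.
Its one recent ingredient, Letwin's estimate for third moments, is proved in an appendix.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Comparison with a Gaussian vector is a basic way of estimating norms of log-concave random vectors.
It leads to the optimal mean norm and mean width bounds in isotropic position~\cite{BK,Bizeul} and to inequalities of Sudakov type~\cite{HL}.
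By a gauge we mean a convex, positively homogeneous function $\phi:\R^n\to[0,\infty)$.
If $X$ is isotropic and log-concave in $\R^n$ and $G$ is standard Gaussian, then every gauge satisfies
\begin{equation}\label{eq:first-moment}
\frac{c}{\sqrt{\ln(en)}}\,\E\phi(G)\ls\E\phi(X)\ls C\sqrt{\ln(en)}\,\E\phi(G).
\end{equation}
Eldan and Lehec~\cite{EL} obtained the right hand inequality and Bizeul and Klartag~\cite{BK} the left hand one, with constants depending on a third moment parameter.
Letwin~\cite{Letwin}, building on the method of Chen and Klartag~\cite{CK}, showed that this parameter is bounded; see also~\cite[Theorem~1.2]{Bizeul}.

Hmadi and Liakopoulos~\cite[Theorem~1.1]{HL} extended~\eqref{eq:first-moment} to all moments.
We give a direct proof of their theorem which does not assume~\eqref{eq:first-moment}.
Below, $\psi(X)$ is the smallest number such that $\operatorname{Var}f(X)\ls\psi(X)^2\,\E|\nabla f(X)|^2$ for all locally Lipschitz $f$.

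\begin{theorem}\label{th:main}
Let $X$ be an isotropic log-concave random vector in $\R^n$, $n\gr2$, and let $\phi$ be a gauge on $\R^n$.
\begin{enumerate}
\item[{\rm (i)}] If $q\gr1$, then
$$ \|\phi(G)\|_q\ls C\sqrt{\ln(en)+q}\,\|\phi(X)\|_q. $$
\item[{\rm (ii)}] If $q\gr1$, then
$$ \|\phi(X)\|_q\ls C\sqrt{\ln(en)+q}\,\|\phi(G)\|_q\ls C\left(\sqrt{\ln(en)}+\psi(X)\sqrt q\right)\|\phi(G)\|_q. $$
\item[{\rm (iii)}] If $1\ls q\ls\ln(en)$, then
$$ \frac{c}{\sqrt{\ln(en)}}\,\|\phi(G)\|_q\ls\|\phi(X)\|_q\ls C\sqrt{\ln(en)}\,\|\phi(G)\|_q. $$
In particular, this holds for $1\ls q\ls\ln(en)/\psi(X)^2$ and for $1\ls q\ls\sqrt{\ln(en)}$.
\end{enumerate}
\end{theorem}

In~\cite{HL}, the first inequality of~(ii) is proved for unconditional $X$, and~(iii) is proved in the last two ranges, up to absolute constants.
The form stated here also follows by combining~\eqref{eq:first-moment} with the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture, see~\cite{BKL} and the references there, or with Zhang's theorem on weak and strong moments~\cite{Zhang}.
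Our contribution is the proof.

The deduction in~\cite{HL} is brief because~\eqref{eq:first-moment} carries the difficulty; it also invokes a Poincar\'e moment inequality and Letwin's bound $\psi(X)\ls C\ln^{1/4}(en)$.
The proofs of~\eqref{eq:first-moment} in~\cite{EL,BK} run Eldan's stochastic localization~\cite{Eldan}, control the spectrum of the covariance process along its paths, and compare the resulting martingale with a Brownian motion.
Brazitikos~\cite[Corollary~1.3]{Brazitikos} recently derived~\eqref{eq:first-moment} from a much more general comparison in convex order.
His proof uses the KLS theorem, a resampling Markov chain, matrix concentration and a stopping procedure.
The deterministic argument of Brazitikos and Pandis~\cite{BP} treats the norm and the support function of a symmetric isotropic body, with an additional factor $\sqrt{\ln n}$.

\medskip

We replace the random evolution by the choice of one extremal measure.
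Write $a_\nu$ and $A_\nu$ for the barycenter and covariance matrix of a log-concave measure $\nu$.
For the lower bound we maximize
$$ \E\phi(a_\nu+rG)-\int\phi\,d\nu-\E\phi(X)\,\bigl(\Tr A_\nu^{-p}\bigr)^{1/p}, $$
where $p$ is of order $\ln(en)$ and $r$ is of order $1/\sqrt p$.
For the upper bound we maximize
$$ \frac{e^{16p^2t}}{1+\Tr A_\nu^p}\left(\int\phi(x-a_\nu)^q\,d\nu(x)\right)^{p/q} $$
over pairs $(\nu,t)$ such that $\nu$ is $t$-uniformly log-concave and $0\ls t\ls1/(16p)$, where now $p$ is of order $\ln(en)+q$.
In both cases, maximality gives the required bound on the spectrum of $A_\nu$ at once, so there are no exceptional events to estimate.
A single Taylor expansion, Lemma~\ref{lem:variation}, then finishes both proofs.
The upper bound is obtained for every $q$ directly.

Several ideas come from earlier work.
The perturbation in Lemma~\ref{lem:variation} is an infinitesimal step of Eldan's process, and the control of $\Tr A^p$ by third moments is also from~\cite{Eldan}.
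The use of uniform log-concavity for the upper bound, and of a lower bound on the covariance for the reverse one, follows~\cite{EL} and~\cite{BK}.
Replacing a localization procedure by an extremal problem is in the spirit of the proof of the classical localization lemma by Fradelizi and Gu\'edon~\cite{FG}.
The passage from $q=1$ to general $q$ in part~(i) is that of~\cite{HL}.

Section~\ref{sec:prelim} lists the results that we use.
Section~\ref{sec:variation} contains the Taylor expansion, and Section~\ref{sec:comparison} the proof of Theorem~\ref{th:main}.
Appendix~\ref{app:third} proves the third moment estimate.
We do not revisit the Sudakov and entropy estimates of~\cite{HL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence.
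We write $|\cdot|$ for the Euclidean norm, $\|A\|$ and $\|A\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\preceq$ for the usual order on symmetric matrices.
For a random variable $\eta$, we set $\|\eta\|_q=(\E|\eta|^q)^{1/q}$.
A random vector is isotropic if its mean is $0$ and its covariance matrix is the identity $I$.

A probability measure is log-concave if it has a log-concave density on the affine hull of its support; point masses are included.
This property is preserved by affine maps and by weak limits~\cite{Borell74,Borell75}.
Hence the class $\cP_R$ of log-concave probability measures supported in $\{|x|\ls R\}$ is weakly compact.
For $t\gr0$, we call $\nu\in\cP_R$ \emph{$t$-uniformly log-concave} if the normalization of $e^{t|x|^2/2}d\nu(x)$ is log-concave.
This property becomes weaker as $t$ decreases.
The set
$$ \cP_{R,T}=\{(\nu,t)\in\cP_R\times[0,T]:\ \nu\text{ is $t$-uniformly log-concave}\} $$
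is compact, since the normalized measure depends continuously on $(\nu,t)$.
Given a gauge $\phi$ and $q\gr1$, put
$$ N(\nu)=\left(\int\phi(x-a_\nu)^q\,d\nu(x)\right)^{1/q}. $$
The maps $\nu\mapsto a_\nu$, $\nu\mapsto A_\nu$ and $\nu\mapsto N(\nu)$ are continuous on $\cP_R$.

We need three classical inequalities.
By Borell's lemma (see~\cite{BGVV}), a real log-concave random variable satisfies $\|\eta\|_2\ls C\|\eta\|_1$.
By Gaussian concentration (see~\cite{Ledoux}), a nonnegative $b$-Lipschitz function satisfies
\begin{equation}\label{eq:concentration}
\|f(G)\|_q\ls\E f(G)+Cb\sqrt q,\qquad q\gr1.
\end{equation}
Finally, let $G_E$ be standard Gaussian in a subspace $E$, and let $Y$ be a centered random vector with a log-concave density with respect to the law of $G_E$.
Harg\'e's inequality~\cite{Harge} states that $\E f(Y)\ls\E f(G_E)$ for every convex $f$.
Also $\E f(G_E)\ls\E f(G)$, by Jensen's inequality.
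Taking $f=\phi^q$ and rescaling, we get
\begin{equation}\label{eq:Harge}
N(\nu)\ls t^{-1/2}\,\|\phi(G)\|_q\qquad\text{if $\nu$ is $t$-uniformly log-concave, $t>0$.}
\end{equation}

The remaining ingredient is due to Letwin~\cite{Letwin}.
A proof is given in Appendix~\ref{app:third}.

\begin{proposition}\label{prop:third}
Let $Z$ be isotropic and log-concave in $\R^d$, and put $K(\theta)=\E[\langle Z,\theta\rangle\,Z\otimes Z]$.
Then $\|K(\theta)\|_\HS^2\ls8|\theta|^2$ for all $\theta\in\R^d$.
\end{proposition}

Since $K(e_k)\theta=K(\theta)e_k$ for the standard basis vectors $e_k$, an equivalent statement is
\begin{equation}\label{eq:third}
\sum_{k=1}^dK(e_k)^2\preceq8I.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Second variation of a log-concave measure}\label{sec:variation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

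In this section we construct the perturbations against which a maximizer will be tested.
Fix $\nu\in\cP_R$ which is not a point mass, and write $a=a_\nu$ and $A=A_\nu$.
Let $d$ be the rank of $A$ and let $\Lambda$ be the diagonal matrix of its nonzero eigenvalues.
Choose $U:\R^d\to\R^n$ with $UU^{\top}=A$ and $U^{\top}U=\Lambda$.
The formula $x=a+Uz$ defines coordinates $z$ on the affine hull of the support.
In these coordinates $\nu$ is the law of a bounded isotropic log-concave vector $Z$ in $\R^d$.

For $\eps>0$ and $\xi\in\{-1,1\}^d$, let $\nu_\xi$ be the probability measure whose density $\rho_\xi$ with respect to $\nu$ is proportional to
$$ \exp\left(\eps\langle\xi,z\rangle-\tfrac12\eps^2|z|^2\right). $$
Denote its barycenter and covariance matrix by $a_\xi$ and $A_\xi$.
We write $\Av$ for the average over $\xi$, so that $\Av\xi=0$ and $\Av\xi\otimes\xi=I$.
The terms $O(\eps^3)$ refer to $\eps\to0$ with all other data fixed, and are uniform on the support of $\nu$.

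\begin{lemma}\label{lem:variation}
The measures $\nu_\xi$ belong to $\cP_R$ and have the following properties.
\begin{enumerate}
\item[{\rm (1)}] If $\nu$ is $t$-uniformly log-concave, then $\nu_\xi$ is $(t+\eps^2/\|A\|)$-uniformly log-concave.
\item[{\rm (2)}] For continuous $f$ and smooth $F$,
$$ \Av\int f\,d\nu_\xi=\int f\,d\nu+O(\eps^3),\qquad \Av F(a_\xi)=F(a)+\frac{\eps^2}2\Tr\bigl(A\nabla^2F(a)\bigr)+O(\eps^3). $$
\item[{\rm (3)}] For every gauge $\phi$ and $q\gr1$, we have $\Av N(\nu_\xi)^q\gr(1-\eps^2)^qN(\nu)^q+O(\eps^3)$.
\item[{\rm (4)}] For every integer $p\gr2$,
$$ \Av\Tr A_\xi^p\ls(1+7p^2\eps^2)\Tr A^p+O(\eps^3). $$
If $A$ is invertible, the same holds with $A_\xi^{-1}$ and $A^{-1}$ in place of $A_\xi$ and $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $z\mapsto|z|^2-|a+Uz|^2/\|A\|$ is convex.
This gives~(1), and shows that $\nu_\xi\in\cP_R$.

Put $h_\xi(z)=\frac12(\langle\xi,z\rangle^2-|z|^2)$.
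Then $\Av h_\xi(z)=0$ for each $z$, and $\E h_\xi(Z)=0$ for each $\xi$.
The normalizing constant of $\rho_\xi$ is therefore $1+O(\eps^3)$, and
\begin{equation}\label{eq:expansion}
\rho_\xi=1+\eps\langle\xi,z\rangle+\eps^2h_\xi(z)+O(\eps^3),\qquad
a_\xi-a=\eps U\xi+\eps^2U\,\E[h_\xi(Z)Z]+O(\eps^3).
\end{equation}
Averaging over $\xi$ and using Taylor's formula for $F$ proves~(2).

By~\eqref{eq:expansion}, at each point $x=a+Uz$ of the support,
$$ \Av\rho_\xi=1+O(\eps^3),\qquad \Av\bigl[\rho_\xi\,(x-a_\xi)\bigr]=(1-\eps^2)(x-a)+O(\eps^3). $$
The function $\phi^q$ is convex, locally Lipschitz and homogeneous of degree $q$.
Jensen's inequality with the weights $\rho_\xi/\Av\rho_\xi$ thus gives
$$ \Av\bigl[\rho_\xi\,\phi(x-a_\xi)^q\bigr]\gr(1-\eps^2)^q\phi(x-a)^q+O(\eps^3). $$
Integration with respect to $\nu$ proves~(3).

For~(4), write $K=K(\xi)$ as in Proposition~\ref{prop:third}.
Then $\Av K=0$, and $\Av K^2\preceq8I$ by~\eqref{eq:third}.
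It follows from~\eqref{eq:expansion} that $A_\xi=UC_\xi U^{\top}$, where
$$ C_\xi=I+\eps K+\eps^2S+O(\eps^3),\qquad S=\E[h_\xi(Z)\,Z\otimes Z]-\xi\otimes\xi,\qquad \Av S=-I. $$
Consequently $C_\xi^{-1}=I-\eps K+\eps^2(K^2-S)+O(\eps^3)$.
We have $\Tr A_\xi^p=\Tr(\Lambda C_\xi)^p$ and, when $d=n$, $\Tr A_\xi^{-p}=\Tr(\Lambda^{-1}C_\xi^{-1})^p$.
Up to $O(\eps^3)$, both traces have the form
$$ \Tr\bigl(D(I\pm\eps K+\eps^2S')\bigr)^p,\qquad D=\operatorname{diag}(\delta_i),\quad\delta_i>0,\quad\Av S'\preceq9I. $$
The coefficient of $\eps$ in this polynomial has average zero.
The coefficient of $\eps^2$ is
$$ p\Tr(D^pS')+\frac p2\sum_{j=1}^{p-1}\Tr(D^jKD^{p-j}K). $$
By the weighted arithmetic--geometric mean inequality and the symmetry of $K$,
$$ \Tr(D^jKD^{p-j}K)=\sum_{i,l}\delta_i^j\delta_l^{p-j}K_{il}^2\ls\sum_{i,l}\delta_i^pK_{il}^2=\Tr(D^pK^2). $$
Hence the average coefficient of $\eps^2$ is at most $(9p+4p(p-1))\Tr D^p\ls7p^2\Tr D^p$.
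\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Moment comparison for gauges}\label{sec:comparison}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now prove the three parts of Theorem~\ref{th:main}.
Conditioning $X$ on a large ball and restoring isotropy by an affine map changes $\|\phi(X)\|_q$ by an amount which tends to zero as the radius grows.
In~(i), and in the first inequality of~(ii), we may therefore assume that the law $\mu$ of $X$ belongs to some $\cP_R$.
We also assume $\phi\not\equiv0$ and put $m=\E\phi(X)$.

Let $b=\max_{|x|=1}\phi(x)>0$.
By subadditivity, $\phi$ is $b$-Lipschitz.
A subgradient $y$ of $\phi$ at a point where this maximum is attained satisfies $|y|\gr b$ and $\phi\gr\langle\cdot,y\rangle_+$.
Since $X$ is isotropic, Borell's lemma gives
\begin{equation}\label{eq:Lipschitz}
b\ls\|\langle X,y\rangle\|_2\ls C\,\E|\langle X,y\rangle|=2C\,\E\langle X,y\rangle_+\ls2Cm.
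\end{equation}
In particular, $m>0$.

\begin{proof}[Proof of Theorem~$\ref{th:main}{\rm (i)}$]
Let $p=\lceil\ln(en)\rceil\gr2$ and $r=1/(8\sqrt p)$.
The function $F(x)=\E\phi(x+rG)$ is smooth and convex.
For $\nu\in\cP_R$ put
$$ P(\nu)=\bigl(\Tr A_\nu^{-p}\bigr)^{1/p},\qquad J(\nu)=F(a_\nu)-\int\phi\,d\nu-mP(\nu), $$
with $P(\nu)=+\infty$ if $A_\nu$ is singular.
The functional $J:\cP_R\to[-\infty,\infty)$ is upper semicontinuous and is finite at $\mu$.
It therefore attains its maximum at some $\nu$, whose covariance matrix $A$ is invertible.
Write $a=a_\nu$.

We first compare $\nu$ with $\mu$.
Since $\phi(a)\ls\int\phi\,d\nu$ and $P(\mu)=n^{1/p}\ls e$,
\begin{equation}\label{eq:compare}
F(a)-\phi(a)-mP(\nu)\gr J(\nu)\gr J(\mu)\gr F(0)-4m.
\end{equation}
Subadditivity of $\phi$ gives $F(a)-\phi(a)\ls F(0)$.
Hence $P(\nu)\ls4$, and in particular $A\succeq\frac14I$.

Next we compare $\nu$ with its perturbations.
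Lemma~\ref{lem:variation}(4) and the concavity of $s\mapsto s^{1/p}$ give $\Av P(\nu_\xi)\ls(1+7p\eps^2)P(\nu)+O(\eps^3)$.
Together with Lemma~\ref{lem:variation}(2), this yields
$$ 0\gr\Av J(\nu_\xi)-J(\nu)\gr\eps^2\left(\tfrac12\Tr\bigl(A\nabla^2F(a)\bigr)-28pm\right)+O(\eps^3). $$
Since $\nabla^2F\succeq0$ and $A\succeq\frac14I$, we conclude that $\Delta F(a)\ls224pm$.

The function $g(s)=\E\phi(a+sG)$ is convex, and $g'(r)=r\Delta F(a)$ by the heat equation.
Using~\eqref{eq:compare} once more, we obtain
$$ r\,\E\phi(G)-4m=F(0)-4m\ls F(a)-\phi(a)=g(r)-g(0)\ls r^2\Delta F(a)\ls\tfrac72m. $$
Thus $\E\phi(G)\ls60\sqrt p\,m$.
For general $q\gr1$, \eqref{eq:concentration} and~\eqref{eq:Lipschitz} give
$$ \|\phi(G)\|_q\ls60\sqrt p\,m+C\sqrt q\,m\ls C\sqrt{\ln(en)+q}\,\|\phi(X)\|_q. \qedhere $$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}{\rm (ii)}$]
Now let $p=\lceil\ln(en)+q\rceil$ and $T=1/(16p)$.
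Let $(\nu,t)$ maximize the continuous functional
$$ J(\nu,t)=\frac{e^{16p^2t}\,N(\nu)^p}{1+\Tr A_\nu^p} $$
on $\cP_{R,T}$, and write $A=A_\nu$.
Since $J(\mu,0)>0$, we have $N(\nu)>0$, so $\nu$ is not a point mass.

We first compare $\nu$ with its image under $x\mapsto x/2$, which also lies in $\cP_R$ and is $t$-uniformly log-concave.
This map divides $N$ by $2$ and the covariance matrix by $4$.
With $s=\Tr A^p$, maximality gives
$$ \frac{2^{-p}}{1+4^{-p}s}\ls\frac1{1+s}, $$
which is equivalent to $s\ls2^p$.
Hence $\|A\|\ls2$.

We claim that $t=T$.
Otherwise, Lemma~\ref{lem:variation}(1) shows that $(\nu_\xi,t+\eps^2/2)\in\cP_{R,T}$ for small $\eps$, and maximality gives
$$ e^{8p^2\eps^2}\,\frac{N(\nu_\xi)^p}{N(\nu)^p}\ls\frac{1+\Tr A_\xi^p}{1+\Tr A^p}. $$
Average this inequality over $\xi$.
On the left use $\Av N(\nu_\xi)^p\gr(\Av N(\nu_\xi)^q)^{p/q}$, valid because $p\gr q$, and Lemma~\ref{lem:variation}(3).
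On the right use Lemma~\ref{lem:variation}(4).
The result is
$$ e^{8p^2\eps^2}(1-\eps^2)^p\ls1+7p^2\eps^2+O(\eps^3). $$
Letting $\eps\to0$ gives $8p^2-p\ls7p^2$, which is false for $p\gr2$.
This proves the claim.

Thus $\nu$ is $T$-uniformly log-concave, and~\eqref{eq:Harge} yields
$$ \frac{\|\phi(X)\|_q^p}{1+n}=J(\mu,0)\ls J(\nu,T)\ls e^pN(\nu)^p\ls\bigl(4e\sqrt p\,\|\phi(G)\|_q\bigr)^p. $$
Since $1+n\ls e^p$, we get $\|\phi(X)\|_q\ls4e^2\sqrt p\,\|\phi(G)\|_q$, which is the first inequality of~(ii).
The second holds for every isotropic $X$, because linear test functions show that $\psi(X)\gr1$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}{\rm (iii)}$]
For $q\ls\ln(en)$, apply~(i) and~(ii) with $\ln(en)+q\ls2\ln(en)$.
The other two ranges are contained in this one, since $\psi(X)\gr1$ and $\ln(en)\gr1$.
\end{proof}

The examples given in~\cite{HL} show that the factor $\sqrt{\ln(en)+q}$ is optimal in both directions.
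For $\phi(x)=\max_i|x_i|$, the moment $\|\phi(G)\|_q$ is of order $\sqrt{\ln(en)+q}$.
On the other hand, $\|\phi(X)\|_q$ is at most $\sqrt3$ for the isotropic cube, and is of order $\ln(en)+q$ for independent symmetric exponential coordinates of variance one.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Third moments of log-concave vectors}\label{app:third}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The argument below is the moment map argument of Chen and Klartag~\cite{CK} and Letwin~\cite{Letwin}; inequality~\eqref{eq:BHBH} is~\cite[Theorem~2.5]{Letwin}.
Since we need only third moments, we finish with the Cauchy--Schwarz inequality instead of estimating variances of quadratic forms.

Add a small independent Gaussian vector to $Z$, condition on a large ball and restore isotropy.
The third moments converge under this approximation.
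We may thus assume that $Z$ has density $e^{-V}$ on a bounded open ellipsoid $\Omega$, where $V$ is smooth and convex on $\R^d$.
We use the following known facts about moment measures: existence and smoothness are in~\cite{BB,CEK}, and the bound on the Hessian is~\cite[Theorem~1]{Klartag}.
There is a smooth convex function $w$ on $\R^d$ such that $e^{-w}$ is a probability density, and $\nabla w$ is a diffeomorphism onto $\Omega$ which carries $e^{-w}dx$ to the law of $Z$.
Its Hessian $H=\nabla^2w$ is positive definite and bounded.

In this appendix $\E$ denotes integration against $e^{-w}dx$, and subscripts on $w$ denote derivatives.
We also use the Brascamp--Lieb inequality~\cite{BL}, which states that $\operatorname{Var}f\ls\E\langle H^{-1}\nabla f,\nabla f\rangle$ for smooth bounded $f$.

\begin{proof}[Proof of Proposition~$\ref{prop:third}$]
The change of variables formula reads $\ln\det H=V(\nabla w)-w$.
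Differentiating it once shows that
$$ \cL f:=\Tr(H^{-1}\nabla^2f)-\langle\nabla V(\nabla w),\nabla f\rangle=e^w\operatorname{div}(e^{-w}H^{-1}\nabla f). $$
Differentiating it twice gives, with $\cL$ acting entrywise,
\begin{equation}\label{eq:LH}
\cL H=Q-H+H\,\nabla^2V(\nabla w)\,H\succeq Q-H,\qquad Q_{ij}=\Tr\bigl(H^{-1}(\partial_iH)H^{-1}(\partial_jH)\bigr).
\end{equation}
Note that $\langle Q\theta,\theta\rangle=\|H^{-1/2}(\partial_\theta H)H^{-1/2}\|_\HS^2\gr0$.

We shall integrate by means of the following fact:
\begin{equation}\label{eq:integration}
\text{if $f$ is smooth and bounded and $\cL f$ is bounded below, then $\E\cL f\ls0$.}
\end{equation}
To prove it, subtract a constant so that $f\ls0$, and put $\chi_k=(1-(w-\min w)/k)_+^3$.
These are compactly supported $C^2$ functions increasing to $1$.
The function $\cL w=d-\langle\nabla V(\nabla w),\nabla w\rangle$ is bounded and $\chi_k$ is a convex function of $w$, so $\cL\chi_k\gr-3\|\cL w\|_\infty/k$.
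Hence $\E[\chi_k\cL f]=\E[f\cL\chi_k]\ls3\|f\|_\infty\|\cL w\|_\infty/k$, and monotone convergence gives~\eqref{eq:integration}.

Integration by parts gives $\E w_{ij}=\E w_iw_j$, that is, $\E H=I$.
Applying~\eqref{eq:LH} and~\eqref{eq:integration} to $f=\langle H\theta,\theta\rangle$, we get $\E Q\preceq I$.
Since $H$ is bounded, the third derivatives of $w$ are therefore integrable.
Two more integrations by parts give $\E w_iw_jw_k=\E(w_{ik}w_j+w_iw_{jk})=2\E w_{ijk}$.
Thus
\begin{equation}\label{eq:K}
K(\theta)=2\,\E\,\partial_\theta H.
\end{equation}

We next show that every symmetric matrix $B$ satisfies
\begin{equation}\label{eq:BHBH}
\E\Tr(BHBH)\ls2\Tr B^2.
\end{equation}
In an eigenbasis of $B$, with eigenvalues $\beta_i$, the integrand is $\sum\beta_i\beta_jH_{ij}^2$.
It can only increase if each $\beta_i$ is replaced by $|\beta_i|$, so we may assume $B\succeq0$.
Put
$$ M=B^{1/2}HB^{1/2},\qquad f=\Tr M^2=\Tr(BHBH),\qquad \Gamma=\sum_{i,j}\langle H^{-1}\nabla M_{ij},\nabla M_{ij}\rangle. $$
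The product rule and~\eqref{eq:LH} give
$$ \tfrac12\cL f=\Gamma+\Tr(BHB\,\cL H)\gr\Gamma+\Tr(BHBQ)-f. $$
At a given point, diagonalize $H^{1/2}BH^{1/2}$ to obtain a basis $(u_i)$ with $H^{-1}=\sum u_i\otimes u_i$ and $B=\sum b_i\,u_i\otimes u_i$.
Then $BHB=\sum b_i^2\,u_i\otimes u_i$.
The numbers $\tau_{ijk}=\nabla^3w(u_i,u_j,u_k)$ are symmetric in their indices, so
$$ \Tr(BHBQ)=\sum_{i,j,k}b_i^2\tau_{ijk}^2\gr\sum_{i,j,k}b_ib_j\tau_{ijk}^2=\Gamma. $$
Hence $\cL f\gr4\Gamma-2f$, and~\eqref{eq:integration} gives $\E\Gamma\ls\frac12\E f$.
Since $\E M=B$, the Brascamp--Lieb inequality applied to the entries of $M$ yields $\E f-\Tr B^2\ls\E\Gamma\ls\frac12\E f$.
This is~\eqref{eq:BHBH}.

Finally, take $B=K(\theta)$.
By~\eqref{eq:K}, the Cauchy--Schwarz inequality, \eqref{eq:BHBH} and $\E Q\preceq I$,
$$ \|B\|_\HS^2=2\,\E\Tr(B\,\partial_\theta H)\ls2\bigl(\E\Tr(BHBH)\bigr)^{1/2}\bigl(\E\langle Q\theta,\theta\rangle\bigr)^{1/2}\ls2\sqrt2\,\|B\|_\HS\,|\theta|. \qedhere $$
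\end{proof}

\footnotesize
\medskip

\noindent {\bf Keywords:} log-concave measures, gauges, Gaussian comparison, second variation, moment measures.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:} Primary 60E15; Secondary 52A23, 46B09.

\end{document}
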